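# Lower-Bounding the Sample Complexity of the Integrality Distance of LP Relaxations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A structured predictor labels its input by solving a combinatorial problem, *maximum a posteriori* (MAP) inference, which in practice is often replaced by a linear programming (LP) relaxation. London, Meshi and Weller [8] proposed to judge a relaxation by its *integrality distance*, the Manhattan distance between the relaxed and exact solutions. Their main theorem says that this distance generalizes. With $d$ weights and $m$ examples, its expectation should exceed the empirical ramp loss by only $\tilde O(\sqrt{d/m})$, whatever the relaxation, the number of variables $n$, or the number of labels $k$.

In this paper, we determine the best bound of this form. The theorem of [8] turns out to be false as stated, and the correct answer depends sharply on the relaxation. We study pairwise models and relaxations that lie inside the local polytope and have size $2^{n^{o(1)}}$.

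- With two labels, the local polytope and consistent tie-breaking, the claimed rate is correct.
- With three or more labels, it fails for *every* such relaxation. The training loss can be nearly 0 and the test distance nearly 1 until $m=\Omega(dn\ln k)$.
- With two labels, *one cutting plane* on a fixed set of variables already forces $\Omega(dn)$ examples. Enforcing the triangle inequalities with strength $s\in[0,1]$ creates a train–test gap of $s-o(1)$, and this is sharp.

We also show that $O(dn\ln k)$ examples always suffice at constant accuracy and norms. Thus, among nested families of such relaxations, the binary local polytope is the only one with a ramp-loss bound independent of $n$. The lower bounds concern worst-case distributions and use high-precision weights shared between factors. With one weight per factor, we obtain $\Omega(d\sqrt n\ln k)$, which still contradicts the claimed rate. For the local polytope with $k\ge3$ and shared weights, the failure also occurs at the weights returned by regularized max-margin training. The hinge-loss corollary of [8] survives up to constants in its error term, and its factor of 2 is optimal.

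Earlier work showed that tightness generalizes under a margin condition [10] (see also [9]), and gave lower bounds for prediction error [3]. We know of no earlier sample-size lower bound for the integrality distance. The closest structural result is due to Rodríguez-Heck et al. [14]. They show that, among stable set formulations obeying three facet and closure conditions, only the edge relaxation and the exact polytope have the *persistence* property of Nemhauser and Trotter [12]. As they do, we exploit a tie between exact solutions that the relaxation breaks, and attach copies of a gap instance to the variables of a cut. Our argument is quantitative, and it replaces their conditions by a size bound, through a theorem of Kothari, Meka and Raghavendra [7].

## 2 Preliminaries

There are $n$ variables with labels $\{0,\dots,k-1\}$, where $k\ge2$. A marginal vector $\mu$ has a table for each node and edge of the complete graph. It belongs to the *local polytope*, $\mathcal M_L$, if each table is a probability distribution and each edge table marginalizes to its node tables. We identify labelings $y$ with the integral points of $\mathcal M_L$. Their convex hull is the *marginal polytope*, $\mathcal M$.

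A *relaxation* is a polytope $P$, independent of the input, with $\mathcal M\subseteq P\subseteq\mathcal M_L$. Its *size* is the least number of inequalities in an LP that projects onto it.

A *score* is a linear function $\theta$ of $\mu$. Let $\|\theta\|$ be the sum, over tables, of the largest absolute coefficient in the table, so that $|\theta(\mu)|\le\|\theta\|$ on $\mathcal M_L$. For an event $A$ involving at most two variables, $[A]$ denotes the score that returns the mass of $A$.

A feature map $f(x,\cdot)$ is a vector of $d$ scores, and weights $w\in\mathbb R^d$ define the score $\theta_{x,w}=w\cdot f(x,\cdot)$. We assume $\|w\|_2\le R$, and $\|f(x,\mu)\|_2\le B$ for all $x$ and all $\mu\in\mathcal M_L$. In general, several factors may share a weight. We call the map *untied* if $d=n(n+1)/2$ and each coordinate depends only on its own node or edge.

A *MAP state* is any labeling that maximizes $\theta$. We write $\mu_I(\theta)$ and $\mu_L(\theta)$ for the maximizers over $\mathcal M$ and $P$, with ties broken by the same lexicographic order in both problems. The lower bounds hold for any tie-breaking rule.

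## 3 Structured Loss Functions

Let $D(\mu,\mu')=\frac1{2n}\sum_v\|\mu_v-\mu'_v\|_1\in[0,1]$, where the sum is over node tables. For a reference labeling $y$, the L1, ramp and hinge losses are

$$
\begin{aligned}
L_1(\theta,y)&=D(y,\mu_L(\theta)),\\
L_r(\theta,y)&=\max_{\mu\in P}\{D(y,\mu)+\theta(\mu)\}-\max_{\mu\in P}\theta(\mu),\\
L_h(\theta,y)&=\max_{\mu\in P}\{D(y,\mu)+\theta(\mu)\}-\theta(y).
\end{aligned}
$$

They satisfy $0\le L_1\le L_r\le\min\{1,L_h\}$. For fixed $y$, changing the values of $\theta$ on $P$ by at most $\zeta$ changes $L_r$ and $L_h$ by at most $2\zeta$.

The expected integrality distance is

$$\mathrm{ID}(w)=\mathbb E_x\,D\big(\mu_I(\theta_{x,w}),\mu_L(\theta_{x,w})\big).$$

Given $m$ i.i.d. examples, let $\hat L_r(w)$ and $\hat L_h(w)$ be the average ramp and hinge losses with reference $\mu_I(\theta_{x,w})$. Let $\hat L_T(w)$ be the average hinge loss with the true labeling as reference. Theorem 1 of [8] asserts that, with probability at least $1-\delta$, all $w$ satisfy

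$$\mathrm{ID}(w)\le\hat L_r(w)+\frac8m+2\sqrt{\frac{d\ln(mBR)+\ln(2/\delta)}{2m}},\tag{1}$$

and that the same holds with $\hat L_h$ in place of $\hat L_r$.

The proof in [8] applies a PAC-Bayes inequality to the loss $w'\mapsto L_r(\theta_{x,w'},\mu_I(\theta_{x,w}))$. That inequality needs a loss fixed before the sample is drawn, whereas this loss depends on the learned $w$. To measure the consequences, we study the *excess*,

$$\sup_{\|w\|_2\le R}\big(\mathrm{ID}(w)-\hat L_r(w)\big).$$

## 4 Generalization Bounds

We first state what does hold. For $m\ge d$ and a sufficiently large absolute constant $C_0$, let

$$\mathrm{err}(t)=C_0\sqrt{\frac{d\,\big(t+\ln((2+BR)m/d)\big)+\ln(1/\delta)}{m}}.$$

**Theorem 1.** *Each of the following holds with probability at least $1-\delta$, simultaneously for all $\|w\|_2\le R$.*

*(a) For any relaxation, $\mathrm{ID}(w)\le\hat L_r(w)+\mathrm{err}(n\ln k)$.*

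*(b) If $k=2$ and $P$ is a Minkowski combination $(1-s)\mathcal M_L+sP'$, for a relaxation $P'$ and $s\in[0,1]$, then $\mathrm{ID}(w)\le\hat L_r(w)+s+\mathrm{err}(0)$.*

*(c) For any relaxation, $\mathrm{ID}(w)\le2\min\{\hat L_h(w),\hat L_T(w)\}+\mathrm{err}(0)$.*

All proofs are in Appendix A. Part (b) with $s=0$ recovers the rate in Equation 1 for the binary local polytope. There, persistence makes the MAP state a nearest labeling to the relaxed solution. Part (c) recovers Corollary 1 of [8], up to constants in the error term.

Each part concedes something relative to Equation 1: the term $n\ln k$, the term $s$, or the factor 2. We will show that all three are necessary.

## 5 Lower Bounds

**Definition 1.** A relaxation is *$(\kappa,c)$-overfitting* if both of the following hold.

1. For every $d\ge2$, there are a distribution and a feature map, with $BR\le1/c$, for which every sample of size $m\le c\,dn\ln k$ has excess at least $\kappa$.
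2. There are a distribution and an untied feature map, with $BR\le n/c$, for which every sample of size $m\le c\,d\sqrt n\ln k$ has excess at least $\kappa$.

For fixed $\kappa,c>0$ and large $n$, either condition contradicts Equation 1.

When $k=2$, define the *triangle strength* of $P$ as the minimum of

$$[y_u\oplus y_v\ne\sigma_1]+[y_u\oplus y_z\ne\sigma_2]+[y_v\oplus y_z\ne\sigma_3]$$

over $\mu\in P$, distinct variables $u,v,z$, and bits $\sigma_1,\sigma_2,\sigma_3$ with odd sum. The local polytope has strength 0. The triangle inequalities say that this expression is at least 1, so the triplet relaxation and all its tightenings have strength 1.

**Theorem 2.** *For every $\eta\in(0,1)$ there is $c>0$ such that the following holds for all $n\ge1/c$ and every relaxation $P$ of size at most $2^{n^c}$.*

*(a) If $k\ge3$, then $P$ is $(1-\eta,c)$-overfitting.*

*(b) If $k=2$ and $P$ has triangle strength $s$, then $P$ is $(s-\eta,c)$-overfitting.*

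The excess never exceeds 1, so the gap in part (a) is as large as possible. Part (b) is sharp for every $s$. Indeed, if $P'$ is the triplet relaxation, then $(1-s)\mathcal M_L+sP'$ has size $O(n^3)$ and strength $s$, and Theorem 1(b) bounds its excess by $s+\mathrm{err}(0)$.

A relaxation can have strength 0 and still be tighter than $\mathcal M_L$. The next theorem needs a cut in only one place, and assumes no symmetry.

**Theorem 3.** *For every $q\ge3$ and $\rho\in(0,1]$ there is $c>0$ such that the following holds for $k=2$ and all $n\ge1/c$. Let $P$ have size at most $2^{n^c}$. Suppose that its projection onto some $q$ variables is at $\ell_\infty$ distance at least $\rho$ from some vertex of the local polytope on those variables. Then $P$ is $(\rho(24q^2)^{-q},c)$-overfitting.*

For example, this applies to the local polytope with a single triangle inequality added.

Call a family $(P_n)$ *nested* if the projection of $P_{n+1}$ onto its first $n$ variables lies in $P_n$. This says that adding a variable does not discard existing constraints.

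**Corollary 1.** *Fix $k\ge2$, and let $(P_n)$ be a nested family of relaxations of size $2^{n^{o(1)}}$. If $k=2$ and $P_n=\mathcal M_L$ for all $n$, then the excess is at most $\mathrm{err}(0)$ with probability at least $1-\delta$. In every other case, there are $\kappa,c>0$ such that $P_n$ is $(\kappa,c)$-overfitting for all large $n$. In those cases, over feature maps with $d\ge2$ and $BR\le1/c$, the number of examples needed to keep the excess below $\kappa$ with probability $2/3$ is $\Theta(dn\ln k)$.*

Some restriction on size is needed, since $P=\mathcal M$ has integrality distance zero.

The proofs let exact inference read the low-order bits of the weights. Say that a score $\theta$ is *undecided* on a nonempty set of variables $Z$, with a disjoint set $V$ of *spare* variables, if it has no term on an edge inside $V$, and every labeling of $V$ extends both to a MAP state with $y_Z\equiv0$ and to one with $y_Z\equiv1$. Let $\ell=\lfloor\log_2k\rfloor$.

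**Lemma 1.** *Let $\theta$ be undecided on $Z$ with $r\ge16$ spare variables, and let $\zeta>0$. There are a finite input set $\mathcal X$, a feature map, and weights $w_b$ for $b\in\{0,1\}^{\mathcal X}$, such that for all $b$ and $x$:*

*(i) $\|\theta_{x,w_b}-\theta\|\le\zeta$;*

*(ii) every MAP state of $\theta_{x,w_b}$ is a MAP state of $\theta$ with $y_Z\equiv b_x$.*

*This can be achieved for any $d\ge2$, with $|\mathcal X|=(d-1)r\ell$ and $BR\le2(\|\theta\|+1)$. It can also be achieved by an untied map, with $|\mathcal X|\ge r^{5/2}\ell/512$ and $BR\le n(\|\theta\|+1)$.*

The main work in Theorems 2 and 3 is to find, for an arbitrary small relaxation, an undecided score whose near-optimal relaxed solutions all favor one side of the tie. For the local polytope an explicit score is available, and it gives the rate as well.

**Theorem 4.** *Let $P=\mathcal M_L$, $k\ge3$, $n\ge64$, $d\ge2$ and $m\ge1$. There are a distribution and a feature map, with $BR\le34$, whose expected excess is at least $c\min\{1,\sqrt{dn\ln k/m}\}$, where $c>0$ is an absolute constant.*

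This matches Theorem 1(a) up to a constant factor for $d\le m\le dk^n$.

## 6 Relationship to Max-margin Training

So far, the bad weights have been chosen adversarially. One might hope that a convex, regularized learner avoids them. The next theorem shows that it need not.

**Theorem 5.** *For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $P=\mathcal M_L$, $k\ge3$, $n\ge1/c$, $d\ge2$, $m\le c\,dn\ln k$ and $0<\lambda\le c$. There are a labeled distribution and a feature map, with $B\le10$, such that the unique minimizer $\hat w$ of*

$$\tfrac\lambda2\|w\|_2^2+\hat L_T(w)$$

*has $\|\hat w\|_2\le2$ and, with probability at least $1-\eta$, satisfies $\hat L_r(\hat w)\le\eta$ and $\mathrm{ID}(\hat w)\ge1-\eta$.*

For this trained model, relaxed and exact inference agree almost everywhere on the training set and almost nowhere at test time.

The hinge loss does guard against this behavior, by Theorem 1(c), but only with the factor 2.

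**Theorem 6.** *For every $\eta\in(0,1)$ there is $c>0$ with the following property. Let $P=\mathcal M_L$, $k\ge3$, $n\ge1/c$ and $d\ge2$. There are a labeled distribution and a feature map, with $BR\le1/c$, such that every sample of size $m\le c\,dn\ln k$ admits $\|w\|_2\le R$ with*

$$\max\{\hat L_h(w),\hat L_T(w)\}\le\tfrac12+\eta\qquad\text{and}\qquad\mathrm{ID}(w)\ge1-\eta.$$

Hence the hinge version of Equation 1 is also false, and no smaller constant can replace the 2 in Theorem 1(c) or in Corollary 1 of [8].

## 7 Discussion

The ramp loss controls how the relaxed solution responds to a change of weights, but it does not control the exact solution. For the binary local polytope, persistence links the two. Corollary 1 shows that no other small nested family has a link strong enough to give a bound independent of $n$.

Our examples use dense graphs and high-precision weights. Precision is necessary: if weights are restricted to $t$-bit numbers, a union bound gives an excess of $O(\sqrt{dt/m})$. For untied models we have not determined the exact sample complexity, which lies between orders $d\sqrt n\ln k$ and $dn\ln k$.

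## A Supplemental Material

An expectation over a set of variables refers to the uniform distribution, unless stated otherwise. We use two classical facts about the binary local polytope. Its vertices are half-integral [13]. For any score and any maximizer over it, some MAP state agrees with the maximizer at every variable where the maximizer is integral [6, 12].

### A.1 Proof of Theorem 1

Consider a class of $[0,1]$-valued functions, under the usual measurability assumptions. Suppose that, on every sample, its value vectors lie within $\ell_\infty$ distance $a$ of some $K$ vectors in $[0,1]^m$. By the Rademacher bound and Massart's lemma [11], with probability at least $1-\delta$, every expectation exceeds its empirical average by at most

$$2a+2\sqrt{2\ln K/m}+\sqrt{\ln(1/\delta)/(2m)}.\tag{2}$$

Fix a net of the weight ball with radius $\sqrt{d/m}/B$ and at most $K_0=(1+2BR\sqrt{m/d})^d$ points. For a fixed reference labeling, moving $w$ to the net changes $L_r$ and $L_h$ by at most $2\sqrt{d/m}$.

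**(a)** We count cells of a hyperplane arrangement, as in [1]. The $m$ exact solutions are determined by the signs of $M=mk^{2n}$ linear forms in $w$, one for each example and pair of labelings. There are at most $\sum_{i\le d}2^i\binom Mi\le(2eM/d)^d$ sign patterns. Pairing a pattern with a net point gives a cover of the ramp losses with $a=2\sqrt{d/m}$ and $K=K_0(2eM/d)^d$. Apply Equation 2 and $L_1\le L_r$.

**(b)** For small $t>0$, adding $(t,t^2,\dots)$ to the coefficients of $\theta$ makes the lexicographic maximizer the unique maximizer over each of $\mathcal M$, $\mathcal M_L$, $P'$ and $P$. Therefore $\mu_L=(1-s)\mu^0+s\mu'$, where $\mu'\in P'$, and $\mu^0$ is half-integral and agrees with $\mu_I$ at its integral variables.

The mass $e_v$ that $\mu_L$ puts on the label not chosen by $\mu_I$ at $v$ is thus at most $(1-s)/2+s$. It follows that $e_v\le\min\{e_v,1-e_v\}+s$. Averaging over $v$,

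$$L_1(\theta,\mu_I)\le s+\min_yL_1(\theta,y)\le s+\min_yL_r(\theta,y).$$

Apply Equation 2 to the functions $x\mapsto\min_yL_r(\theta_{x,w},y)$, with $K=K_0$ and $a=2\sqrt{d/m}$. Their empirical averages are at most $\hat L_r(w)$.

**(c)** For any labeling $y$, both $\mu_I$ and $\mu_L$ have score at least $\theta(y)$. Each is therefore within distance $L_h(\theta,y)$ of $y$. Hence

$$D(\mu_I,\mu_L)\le\min\{1,\,2\min_yL_h(\theta,y)\}.$$

Apply Equation 2 to the right-hand side, with $K=K_0$ and $a=4\sqrt{d/m}$. ∎

### A.2 Proof of Lemma 1

Storing many labels in the digits of one weight is the idea behind bit extraction in neural networks [e.g., 2]. Here a quadratic score does the extraction.

**Shared weights.** Let $u_0,\dots,u_{r-1}$ be the spare variables, and put

$$T=\sum_i2^{\ell i}\,(y_{u_i}\bmod2^\ell).$$

This takes every value in $\{0,\dots,2^{r\ell}-1\}$. We regard $T$ and $T^2$ as scores by expanding them into node and edge terms. The $j$th binary digit $T_j$ depends on a single variable, so

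$$A_j=\mathbb E_{z\in Z}[y_z=1-T_j]$$

is also a score.

The inputs are pairs $(a,j)$ with $1\le a<d$ and $0\le j<r\ell$. The only nonzero features of $(a,j)$ are

$$f_0=\theta+\varepsilon(A_j-T^2),\qquad f_a=2\varepsilon T/\tau.\tag{3}$$

Given $b$, set $t_a=\sum_j(1-b_{a,j})2^j$, $w_0=1$ and $w_a=\tau t_a$. On labelings, the score equals

$$\theta+\varepsilon\big(A_j-(T-t_a)^2+t_a^2\big).\tag{4}$$

The second term is maximized exactly when $T=t_a$ and $y_Z\equiv b_{a,j}$. Since $\theta$ is undecided, both terms can be maximized at once, which proves (ii). Choose $\tau>0$ small enough that $\|w_b\|_2\le2$ for all $b$. Then choose $\varepsilon>0$ small enough that (i) holds and $B\le\|\theta\|+1$.

**Untied weights.** A weight can now multiply only one factor, so each digit needs separate access to the stored number. We use a code with many disjoint recovery sets, an idea familiar from private information retrieval [5].

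Choose a prime $p\in[\sqrt r/4,\sqrt r/2]$. Among the spare variables, designate:

- $p$ *digits* $u_0,\dots,u_{p-1}$, which define $T$ and $A_j$ as above;
- $2p^2\le r/2$ *helpers*, one for each point and each nonvertical line of $\mathbb F_p^2$;
- $\lfloor r/4\rfloor$ *banks*.

The inputs are triples $(v,\pi,j)$, consisting of a bank, a point, and an index $0\le j<p\ell$. There are $\lfloor r/4\rfloor p^3\ell\ge r^{5/2}\ell/512$ of them.

Given $b$, let $t_{v,\pi}=\sum_j(1-b_{v,\pi,j})2^j$. The edge from bank $v$ to point $\pi$ gets weight $\tau t_{v,\pi}$. The edge from $v$ to a line $\Lambda$ gets weight $\tau\sum_{\pi\in\Lambda}t_{v,\pi}$. All other nodes and edges get weight 1. Choose $\tau$ so that all weights lie in $[0,1]$, which allows $R=n$.

Fix an input $(v,\pi,j)$. For each slope $i\in\{0,\dots,p-1\}$, let $\mathcal G_i$ consist of the line through $\pi$ with slope $i$, together with the points of that line other than $\pi$. These sets of helpers are disjoint. For $h\in\mathcal G_i$, give the edge $vh$ the feature

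$$\pm(2\varepsilon/\tau)\,2^{\ell i}\,(y_h\bmod2^\ell),$$

with a plus sign for the line and a minus sign for the points. All other bank–helper edges have feature zero. The remaining factors carry the terms of

$$\theta+\varepsilon\Big(A_j-T^2-M\sum_i\sum_{h\in\mathcal G_i}[y_h\ne y_{u_i}]\Big),$$

none of which lies on a bank–helper edge.

For sufficiently large $M$, independent of $\varepsilon$, every labeling that maximizes $\theta_{x,w_b}-\theta$ has each helper in $\mathcal G_i$ equal to $u_i$. On labelings with this property, the bank–helper edges contribute $2\varepsilon t_{v,\pi}T$. We thus recover Equation 4, and (ii) follows as before. Finally, take $\varepsilon$ small enough that (i) holds and $B\le\|\theta\|+1$. ∎

### A.3 Proof of Theorem 2

Call $\mu\in P$ *near-optimal* for $\theta$ if $\theta(\mu)\ge\max_P\theta-2$. An *$(\alpha,\beta)$-tie* is a score, undecided on some $Z$, such that every MAP state $y$ and every near-optimal $\mu$ satisfy

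$$D(y,\mu)\le\alpha\ \text{ if }y_Z\equiv1,\qquad D(y,\mu)\ge\beta\ \text{ if }y_Z\equiv0.$$

**Lemma 2.** *Apply Lemma 1, with $\zeta=1/2$, to an $(\alpha,\beta)$-tie, and take the uniform distribution on $\mathcal X$. Then every sample of size $m$ has excess at least $\beta-\alpha-m/|\mathcal X|$.*

*Proof.* Set $b_x=1$ exactly on the sampled inputs. The relaxed solution and the loss-augmented maximizer of $\theta_{x,w_b}$ are both within 1 of optimal for that score, so both are near-optimal for $\theta$. Sampled inputs therefore have ramp loss at most $\alpha$, and all other inputs have integrality distance at least $\beta$. ∎

It thus suffices to construct ties with $\|\theta\|=O(1)$ and $\Omega(n)$ spare variables.

A *parity instance* is a distribution over constraints $y_u\oplus y_v=\sigma_{uv}$ on distinct Boolean variables. Its value at a marginal vector is the expected satisfied mass. Kothari et al. [7, Theorem 1.2 and Corollary 1.3], building on [4], prove the following. For every $\xi>0$ there is $\gamma>0$ such that, for large $N$, every LP relaxation of $N$-variable MAX-CUT of size less than $2^{N^\gamma}$ has integrality ratio at least $2-\xi$. Their instances are parity instances.

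Let $N=\lfloor\sqrt n\rfloor$. A *substitution* makes each of our $n$ variables either a constant or a copy of one of $N$ Boolean variables, using two labels to represent the Boolean values. It induces an affine map on marginal vectors that takes labelings to labelings.

**Lemma 3.** *For every $\xi\in(0,1/2]$ there is $c>0$ with the following property. If $n\ge1/c$ and $P$ has size at most $2^{n^c}$, then for every substitution there are a parity instance with optimum at most $2/3$, and a point of value at least $1-\xi$ in the $N$-variable local polytope, whose image $\mu^*$ lies in $P$.*

*Proof.* The preimage of $P$ in the $N$-variable local polytope is a relaxation of size at most $2^{n^c}+2N^2$. This is below $2^{N^\gamma}$ for small enough $c$, so some instance has ratio at least $2-\xi$. Its optimum is at least $1/2$ and its relaxed value is at most 1. Hence its relaxed value is at least $1-\xi/2$ and its optimum is at most $1/(2-\xi)\le2/3$. ∎

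For both parts of the theorem, let $\xi=\eta/17$. Split the variables into a set $H$ of size $N$, a spare set of size $\lceil\xi n\rceil$, and the remainder $Z$. For large $n$, we have $|Z|\ge(1-2\xi)n$. Write $\bar z=\mathbb E_{z\in Z}[y_z=1]$.

**Part (a).** Apply Lemma 3 to the substitution that represents the Boolean variables on $H$ by labels 1 and 2, and sets all other variables to 1. Let $I\le2/3$ be the optimum of the instance. Let $S$ be the expected mass of the event that both variables of a random constraint have labels in $\{1,2\}$ and satisfy it. With $u$ a random endpoint of a random constraint, define

$$O=\mathbb E_u[y_u\in\{1,2\}],\qquad G=\mathbb E_u\mathbb E_{z\in Z}[y_u\in\{1,2\},\,y_z\ne1],\qquad g=S-I\bar z-G.$$

Note that $S\le O$ on $\mathcal M_L$.

On labelings, $S\le I$ and $G=O(1-\bar z)\ge S(1-\bar z)$. Thus $g\le(S-I)\bar z\le0$. Equality holds at the all-zero labeling, and at an optimal labeling of $H$ with $y_Z\equiv1$. Since $g$ ignores the spare variables, $\theta=2g/\xi$ is undecided on $Z$.

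On $\mathcal M_L$, we have $G\ge O-\bar z$, so $g\le(1-I)\bar z$. Also $g(\mu^*)\ge1-I-\xi$. Every near-optimal point therefore has $g\ge1-I-2\xi$, and hence $\bar z\ge1-6\xi$. It follows that $\theta$ is an $(8\xi,1-8\xi)$-tie, with $\|\theta\|\le6/\xi$. Lemma 2 gives excess at least $1-17\xi$ whenever $m\le\xi|\mathcal X|$.

**Part (b).** Apply Lemma 3 with the Boolean variables on $H$ and all other variables set to 1. Rename the labels within $H$ so that the all-zero labeling is optimal for the instance. This does not change the triangle strength. The *odd* constraints, $y_u\ne y_v$, now have probability at least $1/3$.

Let $U$ be the expected violated mass of the instance. Let $\mathbb E'$ denote expectation over a random constraint $(u,v)$ conditioned to be odd, with its endpoints in random order. For $z\notin H$, define

$$
\begin{aligned}
\Psi(z)&=\mathbb E'\big([y_u=y_v]+[y_u\ne y_z]+[y_v\ne y_z]\big),\\
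G(z)&=\mathbb E'[y_u=1,\,y_z=0],\\
\Delta(z)&=2[y_z=1]-1.
\end{aligned}
$$

**Lemma 4.** *On $\mathcal M_L$, we have $|\Delta(z)|\le\Psi(z)\le\Delta(z)+6U+4G(z)$.*

*Proof.* Write $p_u=[y_u=1]$. Local consistency gives $|p_z-p_u|\le[y_u\ne y_z]$ and $|p_u+p_v-1|\le[y_u=y_v]$. The first inequality follows from

$$\Delta(z)=(p_z-p_u)+(p_z-p_v)+(p_u+p_v-1).$$

For the second, use the identity

$$[y_u\ne y_z]=2[y_u=1,\,y_z=0]+p_z-p_u.\tag{5}$$

It gives $\Psi(z)=\Delta(z)+4G(z)+\mathbb E'\big([y_u=y_v]+1-p_u-p_v\big)$. The last term is at most $2\,\mathbb E'[y_u=y_v]\le6U$. ∎

Let $C=U+\mathbb E_{z\in Z}G(z)$ and $\theta=-2C/\xi$. Every labeling with $y_H\equiv0$ minimizes $C$, so $\theta$ is undecided on $Z$.

Since $C(\mu^*)\le\xi$, near-optimal points have $C\le2\xi$. The triangle strength gives $\Psi(z)\ge s$ on $P$. By Lemma 4, near-optimal points therefore satisfy $2\bar z-1\ge s-12\xi$. Hence $\theta$ is a $\big(\frac{1-s}2+8\xi,\ \frac{1+s}2-8\xi\big)$-tie, with $\|\theta\|\le4/\xi$. Lemma 2 gives excess at least $s-17\xi$ whenever $m\le\xi|\mathcal X|$. ∎

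### A.4 Proofs of Theorem 3 and Corollary 1

We try to build the missing vertex inside $P$, one variable at a time. The attempt must fail at some step, and that step yields a tie.

**Setup.** Let $\nu$ be the missing vertex, on variables $v_1,\dots,v_q$. It is half-integral and not integral. Order the variables so that $v_1,\dots,v_h$ have uniform node tables and the others have fixed labels. For $i<l\le h$, the edge table of $\nu$ is uniform on $y_{v_i}\oplus y_{v_l}=\sigma_{il}$, for some bit $\sigma_{il}$. Put

$$\eta_j=\tfrac\rho2\,(24q^2)^{j-h},\qquad0\le j\le h.$$

Among the other variables, choose disjoint sets $H_1,\dots,H_h$ of size $N$, blocks $Z_1,\dots,Z_h$ of a common size $\omega n$, and at least $\eta_0n/2$ spare variables. For large $n$, we can do so with at most $\eta_0n$ variables outside the blocks. Then $\omega\ge1/(2q)$.

Apply Lemma 3, with accuracy $\eta_0/q$, to the following substitution. Every $H_i$ copies the same $N$ Boolean variables, $v_{h+1},\dots,v_q$ take their labels in $\nu$, and all remaining variables equal 1. Rename labels so that the all-zero labeling is optimal on each $H_i$.

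Let $U_i,\Psi_i,G_i,\Delta_i$ be the scores of Lemma 4 for the set $H_i$ and the variable $v_i$. Let $F$ be the sum, over $i>h$, of the mass on the label of $v_i$ not chosen by $\nu$. Define

$$J_i=\mathbb E_{z\in Z_i}[y_z\ne y_{v_i}],\qquad X_{il}=[y_{v_i}\oplus y_{v_l}\ne\sigma_{il}],$$

$$\Phi_j=F+\sum_{i\le h}J_i+\sum_{i\le j}\Psi_i+\sum_{i<l\le j}X_{il}+\sum_{j<i\le h}\big(U_i+[y_{v_i}=0]\big).$$

All summands are nonnegative on $\mathcal M_L$.

**The failing step.** The point $\mu^*$ shows that $\min_P\Phi_0\le\eta_0$.

On the other hand, every $\mu\in\mathcal M_L$ is within $\Phi_h(\mu)$ of $\nu$ in each coordinate on $v_1,\dots,v_q$. For node entries this follows from $|\Delta_i|\le\Psi_i$ and the definition of $F$. An edge entry that violates a parity or a fixed label is at most the corresponding term of $\Phi_h$. Each remaining edge entry is a node entry minus such a violating entry, and the two errors are bounded by different terms of $\Phi_h$.

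Hence $\min_P\Phi_h\ge\rho>\eta_h$, and there is an index $1\le j\le h$ with

$$\min_P\Phi_{j-1}\le\eta_{j-1},\qquad\min_P\Phi_j>\eta_j.\tag{6}$$

For $i<j$, write $a_i=y_{v_i}\oplus\sigma_{ij}$. Let $\Phi'$ be $\Phi_{j-1}$ with the summand $[y_{v_j}=0]$ removed, and define

$$C=\Phi'+G_j+\sum_{i<j}[a_i=1,\,y_{v_j}=0]+q\sum_{i<j}\big(\Psi_i+2[a_i=1]-1\big).$$

By Lemma 4, the $i$th term of the last sum lies in $[0,2\Psi_i]$. Each of the $j$ middle terms is at most $[y_{v_j}=0]$. Thus all summands are nonnegative, and $C\le3q\,\Phi_{j-1}$.

Let $\theta=-2C/(q\eta_{j-1})$. Its norm is bounded in terms of $q$ and $\rho$. By Equation 6, its near-optimal points satisfy

$$C\le\xi,\qquad\text{where }\xi=4q\,\eta_{j-1}.$$

**Exact solutions.** On labelings, $\Psi_i\ge1$, with equality when $y_{H_i}\equiv y_{v_i}$. The expression

$$\sum_{i<l<j}X_{il}+2q\sum_{i<j}[a_i=1]$$

is minimized when all $a_i=0$, since changing one $a_i$ from 1 to 0 saves $2q$ and costs at most $q$.

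Consider a labeling with $F=0$, with every block $Z_i$ equal to $y_{v_i}$, and with

- $a_i=0$ and $y_{H_i}\equiv y_{v_i}$ for $i<j$;
- $y_{H_i}\equiv0$ for $j\le i\le h$;
- $y_{v_i}=1$ for $j<i\le h$.

For either value of $y_{v_j}$, and any values of the spare variables, it minimizes the displayed expression and every other term of $C$. So $\theta$ is undecided on $Z_j$. Moreover, every MAP state must minimize all these terms. It therefore has $y_{Z_i}\equiv y_{v_i}$ for all $i\le h$, and $y_{Z_i}\equiv1$ for $j<i\le h$.

**Relaxed solutions.** Equation 5 and Lemma 4 give, for $i<j$,

$$X_{ij}\le2[a_i=1,\,y_{v_j}=0]+\tfrac12(\Delta_j+\Psi_i).$$

Also $\Psi_j\le\Delta_j+6U_j+4G_j$. Substituting these bounds into $\Phi_j=\Phi'-U_j+\Psi_j+\sum_{i<j}X_{ij}$ yields

$$\Phi_j\le6C+\tfrac{j+1}2\,\Delta_j.$$

At a near-optimal point, $C\le\xi$, while $\Phi_j>\eta_j=6q\xi$ by Equation 6. Since $(j+1)/2\le q$ and $q\ge3$, we obtain $\Delta_j\ge(6q-6)\xi/q\ge4\xi$.

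**Distances.** Take a MAP state $y$ and a near-optimal $\mu$. The average mass that $\mu$ places off the labels of $y$ in block $Z_i$ is:

- within $J_i+\Psi_i/2$ of $1/2$, if $i<j$;
- at most $J_i+[y_{v_i}=0]$, if $i>j$;
- within $J_j$ of $(1-\Delta_j)/2$ or $(1+\Delta_j)/2$, if $i=j$, according as $y_{Z_j}\equiv1$ or $y_{Z_j}\equiv0$.

These errors sum to at most $\Phi'\le\xi$. Therefore $\theta$ is an $(\alpha,\beta)$-tie with

$$\alpha=\omega(j/2-\xi)+\eta_0,\qquad\beta=\omega(j/2+\xi).$$

We have $\beta-\alpha=2\omega\xi-\eta_0\ge3\eta_0$. For $m\le\eta_0|\mathcal X|$, Lemma 2 gives excess at least $2\eta_0\ge\rho(24q^2)^{-q}$. This proves Theorem 3. ∎

For Corollary 1, the binary local polytope is covered by Theorem 1(b), and $k\ge3$ by Theorem 2(a). Otherwise $k=2$ and $P_q\ne\mathcal M_L$ for some $q$, which must be at least 3. Then $P_q$ is at positive distance from some vertex of the local polytope. By nestedness, the projection of every later $P_n$ is at least as far from that vertex, so Theorem 3 applies. Theorem 1(a) gives the matching upper bound on the sample size. ∎

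### A.5 Proof of Theorem 4

The remaining proofs share a gadget on three variables, which we call the *triangle*. Let $O$ be the average of $[y_u\ne0]$ over its nodes, and $S$ the average of $[\{y_u,y_{u'}\}=\{1,2\}]$ over its edges. Put $g=4S-3O$.

On $\mathcal M_L$, we have $g\le S\le O$. A labeling with $O>0$ has $S\le O-1/3$, so $g<0$. The all-zero labeling has $g=0$. The *half point*, whose three edge tables are uniform on $\{(1,2),(2,1)\}$, has $g=1$.

For a set $W$ of $\omega n$ other variables, define

$$\theta_W=\omega\Big(g-\mathbb E_{u\in\text{triangle}}\,\mathbb E_{v\in W}[y_u\ne0,\,y_v\ne0]\Big),\qquad\bar v=\mathbb E_{v\in W}[y_v\ne0].$$

The MAP states of $\theta_W$ are exactly the labelings that vanish on the triangle. On $\mathcal M_L$, the double expectation is at least $O+\bar v-1$, so

$$\theta_W\le\omega(1-\bar v).\tag{7}$$

The maximum value $\omega$ is attained at $\mu^\circ$, the half point with all other variables labeled 0.

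Now let $W$ contain all variables outside the triangle, and let $\theta=2\theta_W$, so that $\|\theta\|\le16$. We claim that

$$D(\mu^\circ,\mu)\le\theta(\mu^\circ)-\theta(\mu)\qquad\text{for all }\mu\in\mathcal M_L.\tag{8}$$

By Equation 7, the variables in $W$ contribute at most $\omega-\theta_W(\mu)$ to the left side.

For the triangle, let $t=1-S$. On each edge $uu'$, the masses $[y_u=1]$ and $[y_{u'}=2]$ differ by at most the mass that the edge places off $\{(1,2),(2,1)\}$. Going around the triangle gives $|[y_u=1]-[y_u=2]|\le3t$. Also $[y_u\notin\{1,2\}]\le3t$. Each node is thus within total variation distance $6t$ of the half point. Since $|W|\ge18$, the triangle contributes at most $18t/n\le\omega t\le\omega-\theta_W(\mu)$. This proves Equation 8.

If $\|\theta'-\theta\|\le\zeta$, then Equation 8 and the triangle inequality for $D$ give, for every $y$,

$$L_r(\theta',y)\le D(y,\mu^\circ)+2\zeta,\qquad L_1(\theta',y)\ge D(y,\mu^\circ)-2\zeta.$$

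Split $W$ into $r=\lfloor n/4\rfloor$ spare variables and the remainder $Z$. Apply Lemma 1, which gives $BR\le34$, and take the uniform distribution on its $M=(d-1)r\ell$ inputs. The MAP state at input $x$ has distance $(3+|Z|b_x+r_x)/n$ from $\mu^\circ$, for some $r_x\in[0,r]$.

Set $b_x=1$ exactly when the empirical frequency of $x$ is below $1/M$. Let $\mathrm{TV}$ be the total variation distance between the empirical and uniform distributions. The excess is at least

$$\frac{|Z|-r}{n}\,\mathrm{TV}-4\zeta\ \ge\ \frac{\mathrm{TV}}3-4\zeta.$$

If $m<M$, the unseen inputs alone give $\mathbb E\,\mathrm{TV}\ge(1-1/M)^m\ge1/e$. If $m\ge M$, each input count has variance $\sigma^2\ge m/(2M)\ge1/2$, and fourth central moment at most $3\sigma^4+\sigma^2\le5\sigma^4$. By Hölder's inequality, its mean absolute deviation is at least $\sigma/\sqrt5$. Thus $\mathbb E\,\mathrm{TV}\ge\sqrt{M/(40m)}$. Taking $\zeta$ sufficiently small completes the proof. ∎

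### A.6 Proof of Theorem 5

We make the training objective write the sample into the weights. Encoding a sample in the learned vector is also a device in lower bounds for stochastic convex optimization [e.g., 15].

Let $\xi=\eta^2/16$ and $r=\lceil\xi n\rceil$. Split the variables into the triangle, one *writer* $e$, $r$ *anchors*, a set $V$ of $r$ spare variables, and the remainder $Z$. With $W=Z\cup V$, put

$$\theta=\theta_W-\frac1n\sum_{v\text{ anchor}}[y_v\ne0].$$

Then $\|\theta\|\le9$, and $\theta$ is undecided on $Z$. Inputs $(a,j)$ are uniform over the $M=(d-1)r\ell$ pairs of Appendix A.2, and the true labeling is always $\mathbf 0$. We modify Equation 3 to

$$f_0=\theta+\varepsilon(A_j-T^2),\qquad f_a=2\varepsilon T/\tau-\lambda m\tau2^j[y_e\ne0].$$

Choose $c$ so that $\lambda\le r/n$, $m\le\xi M$ and $n\ge6/\xi$.

**The learned weights.** First take $\varepsilon=0$. Local marginals on disjoint sets of variables can be joined by product tables. The hinge loss of $(a,j)$ therefore splits as

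$$\phi(w_0)+\frac rn(1-w_0)_++\Big(\frac1n-\lambda m\tau2^jw_a\Big)_+,$$

where

$$\phi(w_0)=\max_{\mathcal M_L}\Big\{\frac{3O}n+\omega\bar v+w_0\theta_W\Big\}.$$

The half point with $y_W\equiv1$ has $\theta_W=0$, so $\phi\ge3/n+\omega$ everywhere. Equation 7 gives $\phi(1)\le3/n+\omega$. Hence $w_0=1$ minimizes $\phi$. It also minimizes $\frac\lambda2w_0^2+\frac rn(1-w_0)_+$, because $\lambda\le r/n$.

For a sample $(a_i,j_i)_{i\le m}$, let $t_a=\sum_{i:a_i=a}2^{j_i}$. If $\tau$ is small enough, all writer terms are strictly positive at $w_a=\tau t_a$, and the derivative of the objective in $w_a$ vanishes there. The minimizer at $\varepsilon=0$ is thus $(1,\tau t_1,\dots,\tau t_{d-1})$. Shrink $\tau$ so that, for every sample, this vector has norm at most $3/2$, and so that $\lambda m\tau2^j\le\xi/4$ for all $j$.

For every $\varepsilon$, the objective is $\lambda$-strongly convex and its minimizer has norm at most $\sqrt{2/\lambda}$. The objectives converge uniformly on that ball as $\varepsilon\to0$, so the minimizers converge. There are finitely many samples. A single small $\varepsilon>0$ therefore ensures that $B\le10$ and that, for all samples, inputs $x$ and indices $a$,

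$$\|\hat w\|_2\le2,\qquad\hat w_0>0,\qquad\Big|\frac{\hat w_a}{\tau\hat w_0}-t_a\Big|<\frac12,\qquad\|\theta_{x,\hat w}-\theta\|\le\xi.$$

Complete the square as in Equation 4. Every MAP state at input $(a,j)$ vanishes on the triangle and the anchors, and has

$$T=\min\{t_a,\,2^{r\ell}-1\},\qquad y_Z\equiv1-T_j.$$

**The losses.** Equation 7 gives $L_r(\theta,\mathbf 0)\le4/n$. With reference $\mathbf 0$, the L1 and ramp losses of $\theta_{x,\hat w}$ are therefore at most $3\xi$.

If $T_j=1$, the MAP state is within $2\xi$ of $\mathbf 0$, so the ramp loss against it is at most $5\xi$. If $T_j=0$, the MAP state is at least $1-3\xi$ from $\mathbf 0$, so the integrality distance is at least $1-6\xi$.

**Carries.** Fix $(a,j)$, and sum $2^{j_i}$ over the examples with $a_i=a$ and $j_i\le j$. This sum has expectation below $2^{j+1}m/M$, so it reaches $2^j$ with probability at most $2\xi$. Similarly, $t_a\ge2^{r\ell}$ with probability at most $\xi$. A fresh input thus has $T_j=0$, except with probability $3\xi$.

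For a training input, apply the first bound to the other $m-1$ examples. Except with probability $2\xi$, bit $j$ of $t_a$ equals 1. Then $T_j=1$, whether or not $t_a$ overflows.

Consequently, $\mathbb E\,\hat L_r(\hat w)\le7\xi$ and $\mathbb E\,(1-\mathrm{ID}(\hat w))\le9\xi$. By Markov's inequality, the sum $\hat L_r(\hat w)+1-\mathrm{ID}(\hat w)$ exceeds $\eta$ with probability at most $16\xi/\eta=\eta$. ∎

### A.7 Proof of Theorem 6

Let $\xi=\eta/5$. Use the triangle, at least $\xi n$ spare variables, and two blocks $Z,Z'$ of size $\omega n$, where $1/2-\xi\le\omega\le1/2$. Let $\bar z$ and $\bar z'$ now denote the average masses on nonzero labels in the two blocks. Define

$$\theta=-\omega\,\mathbb E_{z,z'}[y_z\ne0,\,y_{z'}\ne0]+\xi\Big(g-\mathbb E_{u,z'}[y_u\ne0,\,y_{z'}=0]-\frac{\bar z'}2\Big),$$

where $u$, $z$ and $z'$ range over the triangle, $Z$ and $Z'$.

On labelings, $\theta\le0$, with equality exactly when the triangle and $Z'$ vanish. So $\theta$ is undecided on $Z$. On $\mathcal M_L$, the second expectation is at least $O-\bar z'$, and $g\le O$. Hence

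$$\theta\le-\omega(\bar z+\bar z'-1)_++\xi\bar z'/2.\tag{9}$$

The value $\xi/2$ is attained by the half point with $y_Z\equiv0$ and $y_{Z'}\equiv1$.

Apply Lemma 1 with $\zeta=\xi^2/4$. Take uniform inputs and the true labeling $\mathbf 0$. Set $b_x=0$ on sampled inputs and $b_x=1$ elsewhere.

On a sampled input, both the true labeling and the MAP state vanish on $Z\cup Z'$ and have $\theta=0$. For either reference $y$, Equation 9 gives

$$D(y,\mu)+\theta(\mu)\le2\xi+\omega(\bar z+\bar z')-\omega(\bar z+\bar z'-1)+\xi/2\le\tfrac12+\tfrac52\xi.$$

Both hinge losses of the perturbed score are therefore at most $1/2+3\xi$.

On any input, the relaxed solution has $\theta\ge\xi/2-\xi^2/2$. By Equation 9, it has $\bar z'\ge1-\xi$ and $\bar z\le\xi+\xi^2/(2\omega)\le2\xi$. On an unsampled input, the MAP state has $y_Z\equiv1$ and $y_{Z'}\equiv0$. The integrality distance there is at least $\omega(2-3\xi)\ge1-4\xi$. Thus $\mathrm{ID}(w_b)\ge1-5\xi$ whenever $m\le\xi|\mathcal X|$. ∎
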